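# Nearly Tight Approximation Bounds for Positive Dedupalog Programs from Their Dependency Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how well a fixed Dedupalog program can be approximated when its soft rules connect several clusterings. We consider *positive* programs, in which no hard rule has a clustering relation in its body and no soft rule negates one in its body. From the multigraph of dependencies between entity types we compute an integer $\lambda$, the *leverage*. Every positive program with at most $k$ rules per entity type has a polynomial-time $O(\lambda\log(k+1))$-approximation. Conversely, for every $\varepsilon>0$ and every multigraph, some positive program with that dependency graph is NP-hard to approximate within $\Omega_\varepsilon(\lambda^{1-\varepsilon})$. Unless P = NP, the best ratio for nonrecursive positive programs of depth $d$ is therefore $k^{1-(2/3)^{d-1}\pm o(1)}$ in the worst case. The exponent is $1/3$ for two entity types and $5/9$ for three. The bounds extend to fixed integer rule weights. We also show that the $6k$ guarantee stated for the original Dedupalog algorithm fails on a positive program with three rules.**

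## I. Introduction

In collective deduplication, a decision about one kind of record is evidence about another. If two paper references are merged, for example, their publishers should probably be merged too. Arasu, Ré and Suciu [1] introduced Dedupalog to express such knowledge. A program consists of hard and soft rules. The task is to cluster every entity type so that all hard rules hold and the soft rules are violated as rarely as possible.

Their main guarantee [1, Thm. 3.2] concerns programs whose hard rules have no clustering relation in the body. It states an approximation ratio of $6k$, where $k$ is the largest number of rules with the same head relation. They also consider weighting the rules, and give evidence from Multicut that no constant ratio survives arbitrary weights [1, Sec. V-A].

The case of a single clustering has since been studied closely. Correlation clustering with must-link and cannot-link pairs has a $(2+\varepsilon)$-approximation, which is optimal under the Unique Games Conjecture [4], [5], [6]. Without hard constraints, weights between $1$ and $k$ allow a ratio of $O(\log k)$ [7]. These results do not cover rules that read one clustering and constrain another. For such rules the guarantee of [1] is itself incorrect: its algorithm can have unbounded ratio when $k=2$ (Example 2.1).

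In this work, we determine the dependence on the rules up to lower-order factors, for programs in the fragment of [1, Thm. 3.2] whose bodies do not negate a clustering relation. The answer depends on how the rules are arranged. Suppose that $w$ rules lead from one entity type to the next, and that the first type already supports a hardness gap of $s\le w$. Then the second type supports a gap of about $(ws^2)^{1/3}$, and no more. Solving this recurrence over the whole dependency graph gives a number that we call the *leverage*.

**Contributions and Outline**

- In Sec. II, we define positive programs and the leverage $\lambda$, and give the counterexample to [1, Thm. 3.2].
- In Sec. III, we give an $O(\lambda\log(k+1))$-approximation for every positive program. For nonrecursive programs of any fixed depth, this ratio is polynomially smaller than $k$.
- In Sec. IV, we prove our main result. Every dependency graph has a positive program that is NP-hard to approximate within $\Omega_\varepsilon(\lambda^{1-\varepsilon})$. The proof uses a PCP theorem of Minzer and Zheng [9]. The tight exponent for each depth follows.
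- In Sec. V, we extend both bounds to integer rule weights and state their limits.

Sec. VI covers related work, and Sec. VII concludes.

## II. Motivation and Formal Model

### A. Coupled Clusterings by Example

The algorithm of [1] votes on edge labels from the body of each rule toward its head. In the opposite direction it propagates only hard rules. A merge can therefore cause many soft violations that the algorithm never weighs against it.

*Example 2.1:* Consider the following program, for which $k=2$.

```
Paper*(u,v)     <-> TitleSimilar(u,v)
Publisher*(x,y) <-> PublisherSim(x,y)
Publisher*(x,y) <-  W(x,y,u,v), Paper*(u,v)
```

The instance has two similar papers and $n$ pairwise dissimilar publishers. The table `W` ties every pair of publishers to the pair of papers. Voting labels the paper pair $[+]$, and there are no hard rules, so the algorithm of [1] merges the papers. Each publisher pair then violates the second rule if it is merged and the third if it is split. The cost is $\binom n2$. Leaving all references unmerged costs $1$, and the stated guarantee is a factor of $12$.

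### B. Formal Syntax and Semantics

We use the semantics of [1]. Each entity type $j$ has a set $V_j$ of references. A *clustering* chooses an equivalence relation $\mathtt{R_j*}$ on each $V_j$, and so every pair of distinct references of one type is either *merged* or *split*.

Rules are soft-complete (`<->`), soft-incomplete (`<-`) or hard (`<=`). A head is a clustering atom or its negation. A body is a conjunction of possibly negated input atoms and at most one clustering atom. Every type has a soft-complete rule, and the bodies of soft-complete rules contain only input atoms.

A clustering is *valid* if it satisfies the hard rules. Its *cost* is the sum, over soft rules, of the number of unordered pairs of distinct head references at which the rule is violated. The program is fixed, and the tables are the input. We assume that a valid clustering exists, and write Opt for the least cost of one.

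*Definition 2.1:* A program is *positive* if no hard rule has a clustering atom in its body and no soft rule has a negated one in its body. A soft rule with a clustering atom in its body is a *link* if its head is unnegated, and an *anti-link* otherwise. The *dependency graph* has a node for each type, and an arc $i\to j$ for each link with $\mathtt{R_i*}$ in its body and $\mathtt{R_j*}$ in its head. Parallel arcs and cycles are allowed. The *depth* of an acyclic graph is the largest number of nodes on a directed path.

Evaluating the input atoms of a positive program takes polynomial time and gives the following data.

1. The hard rules give must-link and cannot-link pairs.
2. Each link or anti-link $\gamma$ gives each head pair $e$ a set $W_\gamma(e)$ of *witnesses*, which are pairs of the body type. The rule is violated at $e$ when some witness is merged and the head is false at $e$.
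3. The remaining soft rules charge each pair $e$ a cost $a_e$ if it is split and $b_e$ if it is merged.

If a reflexive atom $\mathtt{R_i*}(u,u)$ can satisfy the body of $\gamma$ at $e$, then that body holds in every clustering. In this case we count $\gamma$ in $a_e$ or $b_e$ and leave $W_\gamma(e)$ empty. Because every type has a soft-complete rule and at most $k$ rules,

$$a_e+b_e\ge 1\qquad\text{and}\qquad a_e\le k. \tag{1}$$

### C. Leverage

*Definition 2.2:* Let $H$ be a directed multigraph. A function $g$ from its nodes to the positive integers is *sustainable* if, at every node $j$, either $g(j)=1$ or

$$g(j)^3\le\sum_{\text{arcs } i\to j}\min\{g(i),g(j)\}^2. \tag{2}$$

The *leverage* $\lambda_j$ of node $j$ is the value at $j$ of the greatest sustainable function. The leverage of $H$ is $\lambda=\max_j\lambda_j$.

The greatest function exists. The constant $1$ is sustainable, values above $1$ are bounded by the in-degree, and the pointwise maximum of two sustainable functions is sustainable. The definition resembles that of core numbers [20].

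*Example 2.2:* Take three types, with $27$ links $1\to2$ and $24$ links $2\to3$. The leverages are $1,3,6$. Exchanging the two multiplicities gives $1,2,4$. Thus the order of the links matters, even when the depth and $k$ stay the same.

The lower bound uses part (a) of the next lemma, and the algorithm uses part (b).

*Lemma 2.1:* For every node $j$:

(a) $\sum_{i\to j}\min\{\lambda_i,t\}^2\ge t^3$ for every integer $t$ with $2\le t\le\lambda_j$;

(b) $\sum_{i\to j}\min\{1,\lambda_i/\lambda_j\}^2\le 8\lambda_j$.

*Proof:* For (a), inequality (2) gives
$$\sum_{i\to j}\min\{1,\lambda_i/t\}^2\ge\sum_{i\to j}\min\{1,\lambda_i/\lambda_j\}^2\ge\lambda_j\ge t.$$
For (b), raise $\lambda_j$ by one. This preserves the condition at every other node, so by maximality (2) now fails at $j$. Hence $\sum_{i\to j}\min\{\lambda_i,\lambda_j\}^2<(\lambda_j+1)^3\le8\lambda_j^3$. ∎

*Lemma 2.2:* Let $\alpha_d=1-(2/3)^{d-1}$ and $w\ge1$. An acyclic graph of depth at most $d$ and in-degree at most $w$ has $\lambda\le w^{\alpha_d}$. The path on $d$ nodes with every arc repeated $w$ times has $\lambda\ge w^{\alpha_d}/8$.

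*Proof:* We have $\alpha_1=0$ and $\alpha_d=(1+2\alpha_{d-1})/3$. A node with no incoming arc has leverage $1$. Every other node satisfies $\lambda_j^3\le w\max_{i\to j}\lambda_i^2$. The first claim follows by induction along the graph.

For the path, put $g(1)=1$ and $g(j)=\lfloor(w\,g(j-1)^2)^{1/3}\rfloor$. By induction $g(j-1)\le g(j)\le w$, so $g$ is sustainable. Also by induction, $g(j)\ge\frac12(w\cdot w^{2\alpha_{j-1}}/64)^{1/3}=w^{\alpha_j}/8$. ∎

## III. Main Algorithm

Our algorithm solves one linear program and then partitions each entity type separately, at a scale proportional to its leverage. We first describe the partitioning procedure and then apply it to a program.

### A. Partitioning One Entity Type

The input is a finite set $V$ with a pseudometric $x$, a scale $r>0$, and pair weights $a_e\in[0,k]$. We call $x_e$ the *length* of $e$. A pair is *near* if $x_e\le r$, and *medium* if $r<x_e\le10r$. Let $\kappa=\lceil\ln(k+1)\rceil$ and $C_1=11520$.

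The procedure in Fig. 1 repeatedly removes a ball from the set $U$ of remaining points. Balls and pairs are always taken inside $U$. A pair *leaves* a ball if exactly one of its endpoints is in the ball. Once a center $u$ is chosen, we use three quantities:

- $D_t$ is the number of medium pairs with an endpoint in $\mathrm{Ball}(u,t)$.
- $P_t$ is the sum of $a_ex_e$ over pairs with an endpoint in $\mathrm{Ball}(u,t)$.
- $c(t)$ is the total weight of the near pairs that leave $\mathrm{Ball}(u,t)$.

> PARTITION$(V,x,a,r)$
>
> 1. Set $U=V$. While $U\neq\emptyset$, repeat steps 2–4.
> 2. Choose $u\in U$ maximizing $|\mathrm{Ball}(u,r)|$.
> 3. Choose $t\in[3r,4r]$ such that
>    (i) for all $\delta\in[0,r]$, at most $C_1(\delta/r)^2D_t$ pairs of length at most $\delta$ leave $\mathrm{Ball}(u,t)$, and
>    (ii) $c(t)\le4\kappa(D_t+P_t/r)$.
> 4. Output $\mathrm{Ball}(u,t)$ as a cluster and remove it from $U$.

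Fig. 1. The partitioning procedure. Balls are closed.

*Lemma 3.1:* Let $D$ be the number of medium pairs in $V$. PARTITION runs in polynomial time and returns clusters of diameter at most $8r$ such that:

(a) for every $\delta\in[0,r]$, at most $C_1(\delta/r)^2D$ split pairs have length at most $\delta$;

(b) the split near pairs have total weight at most $4\kappa\left(D+\frac1r\sum_ea_ex_e\right)$.

*Proof:* A pair is counted in $D_t$ or $P_t$ in only one iteration, so summing (i) and (ii) gives (a) and (b). Each iteration has at most $|V|$ distinct balls to test, and (i) need only be tested when $\delta$ is a pair length. It remains to show that a suitable $t$ exists.

Let $M=|\mathrm{Ball}(u,r)|$ and $A=\{v\in U:2r<x_{uv}\le5r\}$. Let $I(t)$ be the number of points of $A$ within distance $t$ of $u$. For $t\in[3r,4r]$, every near pair that leaves $\mathrm{Ball}(u,t)$ has both endpoints in $A$. If $A$ is empty, any such $t$ works, so assume it is not.

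*1) Counting medium pairs:* We claim that, for $t\in[3r,4r]$,

$$D_t\ge M|A|\qquad\text{and}\qquad D_t\ge I(t)|A|/4. \tag{3}$$

Every pair between $\mathrm{Ball}(u,r)$ and $A$ is medium, which gives the first inequality. If $|A|\le2M$, the second follows from the first. Otherwise, by the choice of $u$, each point of $A$ has at most $M<|A|/2$ points within distance $r$. All distances in $A$ are at most $10r$, so each point of $A$ forms a medium pair with at least $|A|/2$ others. Summing over the $I(t)$ points inside the ball counts each pair at most twice. This proves (3).

*2) Condition (i):* We use the Hardy–Littlewood maximal inequality [12, Thm. 7.4]. For a finite measure $\mu$ on $\mathbb R$ and $\Lambda>0$, the set of $t$ with $\mu([t-\delta,t+\delta])>2\delta\Lambda$ for some $\delta>0$ has length at most $3\mu(\mathbb R)/\Lambda$.

Apply it to the measure with $\mu((-\infty,t])=\sqrt{I(t)}$, taking $\Lambda=12\sqrt{|A|}/r$. For every $t$ outside a set of length $r/4$, and for all $\delta>0$,

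$$\sqrt{I(t+\delta)}-\sqrt{I(t-\delta)}\le\eta,\qquad\text{where }\eta=24(\delta/r)\sqrt{|A|}.$$

Fix such a $t\in[3r,4r]$ and a $\delta\in(0,r]$, and put $s=\sqrt{I(t)}$. A pair of length at most $\delta$ that leaves the ball has one endpoint at distance in $(t-\delta,t]$ from $u$ and the other at distance in $(t,t+\delta]$. The numbers of such points are

$$I(t)-I(t-\delta)\le\min\{2s\eta,\,s^2\}\qquad\text{and}\qquad I(t+\delta)-I(t)\le2s\eta+\eta^2.$$

Their product is at most $2s\eta\cdot2s\eta+s^2\eta^2=2880(\delta/r)^2I(t)|A|$. By (3), this is at most $C_1(\delta/r)^2D_t$. Pairs of length $0$ never leave a ball, so (i) holds.

*3) Condition (ii):* This step is region growing [10]. Each point of $A$ lies in at most $M$ near pairs, so $c(t)\le kM|A|$ on $[3r,4r]$. Put
$$F(t)=rM|A|+\int_{3r}^tc(\tau)\,d\tau.$$
Then $F(4r)\le(k+1)F(3r)$, and so $\int_{3r}^{4r}c/F=\ln(F(4r)/F(3r))\le\kappa$. By Markov's inequality, $c(t)\le4\kappa F(t)/r$ outside a set of length $r/4$.

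A pair $e$ leaves the ball for an interval of radii of length at most $x_e$, so $\int_{3r}^tc\le P_t$. With (3), this gives $F(t)\le rD_t+P_t$, and (ii) follows.

The two excluded sets cover at most half of $[3r,4r]$, so a suitable $t$ exists. ∎

### B. Compiling and Rounding a Program

We compile the program into a linear program. It has a pseudometric $x$ with values in $[0,1]$ on each $V_j$. We require $x_e=0$ on must-link pairs and $x_e=1$ on cannot-link pairs. Each link or anti-link $\gamma$ and each head pair $e$ have a variable $z_{\gamma,e}\ge0$. For every $f\in W_\gamma(e)$ we require

$$z_{\gamma,e}\ge x_e-x_f\quad\text{(link)},\qquad z_{\gamma,e}\ge1-x_e-x_f\quad\text{(anti-link)}.$$

The objective is to minimize $\sum_jB_j+\sum_{\gamma,e}z_{\gamma,e}$, where

$$B_j=\sum_{e\in\binom{V_j}2}\big(a_ex_e+b_e(1-x_e)\big).$$

A valid clustering gives a feasible solution of equal cost: let $x$ indicate split pairs and $z$ indicate violations. The optimum of the linear program is therefore at most Opt.

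The algorithm computes an optimal solution and runs PARTITION on each $V_j$ with scale

$$r_j=\frac{\lambda_j}{20\lambda}.$$

*Theorem 3.1:* For every positive program with leverage $\lambda$ and at most $k$ rules per head relation, this polynomial-time algorithm returns a valid clustering of cost $O(\lambda\log(k+1))\cdot\mathrm{Opt}$. The hidden constant is absolute.

*Proof:* We have $1/(20\lambda)\le r_j\le1/20$, so all clusters have diameter at most $2/5$. No cannot-link pair is merged, and no pair of length $0$ is split. The clustering is therefore valid.

By (1), every pair of type $j$ with $r_j<x_e\le1/2$ contributes at least $r_j$ to $B_j$. Hence

$$\big|\{e:r_j<x_e\le1/2\}\big|\le B_j/r_j. \tag{4}$$

In particular, (4) bounds the number of medium pairs. We now bound the four kinds of cost at type $j$.

*1) Merged pairs:* These have $1-x_e\ge3/5$, so their costs $b_e$ total at most $\frac53B_j$.

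*2) Split pairs:* The costs $a_e$ of split pairs with $x_e>r_j$ total at most $B_j/r_j$. By Lemma 3.1(b) and (4), the others total at most $8\kappa B_j/r_j$. The sum is $O(\kappa\lambda)B_j$.

*3) Anti-links:* If $\gamma$ is violated at $e$, then $e$ and a witness $f$ are both merged. Hence $z_{\gamma,e}\ge1-\frac25-\frac25=\frac15$.

*4) Links:* Suppose a link $\gamma:i\to j$ is violated at $e$. Then $e$ is split and has a merged witness $f$, so $x_f\le8r_i$. If $x_e>9r_i$, then $z_{\gamma,e}>r_i\ge1/(20\lambda)$, and we charge the violation to $z_{\gamma,e}$.

The other violations of $\gamma$ occur at split pairs of length at most $9r_i\le1/2$. If $9r_i\le r_j$, Lemma 3.1(a) and (4) bound their number by $81C_1(\lambda_i/\lambda_j)^2B_j/r_j$. If $9r_i>r_j$, then Lemma 3.1(a) with $\delta=r_j$, together with (4), bounds it by $(C_1+1)B_j/r_j$. In both cases the number is at most

$$81(C_1+1)\min\{1,\lambda_i/\lambda_j\}^2\,B_j/r_j.$$

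By Lemma 2.1(b), the sum over all links into $j$ is $O(\lambda_j/r_j)B_j=O(\lambda)B_j$.

Adding the four bounds over all types gives $O(\kappa\lambda)$ times the optimum of the linear program. ∎

## IV. Lower Bound

In this section, we show that Theorem 3.1 is nearly optimal for every dependency graph. Given a multigraph $H$, the *canonical program* $\Gamma_H$ has the first two rules below for each node $j$, and the third for each arc $\gamma:i\to j$.

$$\begin{aligned}
\mathtt{R_j*}(x,y)&\ \texttt{<->}\ \mathtt{Sim}_j(x,y)\\
\neg\mathtt{R_j*}(x,y)&\ \texttt{<=}\ \mathtt{NEQ}_j(x,y)\\
\mathtt{R_j*}(x,y)&\ \texttt{<-}\ \mathtt W_\gamma(x,y,u,v),\ \mathtt{R_i*}(u,v)
\end{aligned}$$

This program is positive, and its dependency graph is $H$. All tables that we construct are symmetric in $x$ and $y$.

We first obtain a covering problem whose hardness gap is nearly equal to its number of options. We then use it repeatedly along the arcs of $H$.

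### A. A Covering Problem

An instance of $q$-CSP consists of variables over an alphabet of size $R$ and a list of constraints, each on $q$ distinct variables. Its *value* is the largest fraction of constraints that one assignment satisfies. We use the following theorem without proof.

*Theorem 4.1 (Minzer and Zheng [9, Thm. 1.4]):* For all $\xi,\delta>0$, every arity $q$, and all sufficiently large $R$, it is NP-hard to distinguish $q$-CSP instances of value at least $1-\delta$ from those of value at most $R^{-(1-\xi)(q-1)}$.

A *cover instance of width $m$* consists of a set $X$ of items, a positive integer budget $\beta$, and a nonempty list of *demands*. Each demand is a list of $m$ subsets of $X$, its *options*. A set $F\subseteq X$ *meets* a demand if it contains one of the options.

*Lemma 4.1:* For every $\varepsilon\in(0,1)$ there is a $C\ge1$ with the following property. For every fixed $L\ge1$ there are an $m\le CL^{1+\varepsilon}$ and a polynomial-time reduction from 3SAT to cover instances of width $m$, with $\beta$ in unary, such that:

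- if the formula is satisfiable, some set of at most $\beta$ items meets every demand;
- otherwise, every set that meets at least half of the demands has at least $L\beta$ items.

*Proof:* Fix $q\ge4$ with $(q+2)/(q-3)\le1+\varepsilon$. For large $R$, Theorem 4.1 gives a reduction to $q$-CSP with value at least $3/4$ in the satisfiable case, and at most $\sigma=R^{-(q-1-1/q)}$ otherwise.

*1) Bounding the number of satisfying tuples:* Call a constraint *loose* if it has more than $4\sigma R^q=4R^{1+1/q}$ satisfying tuples. If at least a quarter of the constraints are loose, a random assignment shows that the value exceeds $\sigma$. The formula is then satisfiable, and we replace the instance by one constraint with one satisfying tuple. Otherwise, we make every loose constraint unsatisfiable. Now no constraint is loose, and the value is at least $1/2$ or at most $\sigma$ in the two cases.

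*2) Construction:* Let $n$ be the number of constraints, and put $T=\lceil\log_2R\rceil$. There is one demand for each of the $n^T$ sequences of $T$ constraints. For now, items have integer weights:

- Each variable $v$ and value $y$ give an item $(v,y)$ of weight $\deg(v)\,n^{T-1}$.
- Each demand has a private item of weight $R$.

A demand has one option for each satisfying tuple of each of its $T$ constraints, consisting of the $q$ corresponding items. Its private item alone is one more option. Repeating options if necessary, the width is $m=1+\lfloor4TR^{1+1/q}\rfloor$. Put $\beta=(q+1)n^T$.

*3) Satisfiable case:* Choose the items of an assignment of value at least $1/2$. They weigh $qn^T$ and leave at most $2^{-T}n^T\le n^T/R$ demands unmet. The private items of those demands weigh at most $n^T$. The total is at most $\beta$.

*4) Unsatisfiable case:* Suppose $F$ weighs less than $R^{1-3/q}\beta$. Its private items meet at most a $(q+1)R^{-3/q}$ fraction of the demands.

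Call a variable *crowded* if $F$ contains more than $\ell=R^{1-2/q}$ of its items. By the weight bound, the degrees of the crowded variables sum to at most $(q+1)R^{-1/q}n$.

Give each uncrowded variable a uniformly random value among those it has in $F$, and an arbitrary value if it has none. Consider a constraint with no crowded variable and with a satisfying tuple inside $F$. It is satisfied with probability at least $\ell^{-q}$. Such constraints therefore form a fraction at most $\ell^q\sigma=R^{-1+1/q}$.

By a union bound over the $T$ positions of a demand, the fraction of demands that $F$ meets is at most

$$(q+1)R^{-3/q}+T\big((q+1)R^{-1/q}+R^{-1+1/q}\big).$$

*5) Parameters:* There is an $R_0=R_0(q)$ such that, for $R\ge R_0$, Theorem 4.1 applies, this fraction is below $1/2$, and $m\le R^{1+2/q}$. Take $R=\max\{R_0,\lceil L^{q/(q-3)}\rceil\}$. Then $R^{1-3/q}\ge L$, and $m\le CL^{1+\varepsilon}$ for a $C$ that depends only on $\varepsilon$.

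Finally, replace each item by as many copies as its weight, and let each option contain all copies of its items. This removes the weights and keeps the size polynomial. ∎

### B. Composing Along the Dependency Graph

*Definition 4.1:* A *block of type $j$* is an instance of $\Gamma_H$ with empty $\mathtt{NEQ}$ tables, together with a set of pairs of type $j$ called *outputs*. It must have a clustering of cost $0$, which we call its *resting* clustering. A clustering *opens* the block if it splits every output. The *price* of the block is the least cost of opening it.

The disjoint union of blocks of one type, with all of their outputs, is a block. Its price is the sum of their prices.

The main gadget is a *chain* of $m+1$ mutually similar references whose two ends must be separated. Cutting it at one of its $m$ steps costs at most $m^2$. Choosing the step encodes a covering problem, which multiplies an existing gap $s$ by about $m$. Ignoring the $w$ links attached to that step costs $w$. To reach a gap $t$ we therefore need $m\approx t/s$ and $w/m^2\ge t$. These conditions give $t^3\le ws^2$, as in (2).

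*Lemma 4.2:* For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. Fix $H$, a node $j$, and an integer $1\le t\le\lambda_j$. There is a polynomial-time reduction that maps a 3SAT formula to a block of type $j$ and a positive integer $Y$, in unary, such that:

- if the formula is satisfiable, the price is at most $Y$;
- otherwise, the price is at least $c\,t^{1-\varepsilon}Y$.

*Proof:* Take $C$ from Lemma 4.1, and put

$$c=\inf_{t\ge1}\frac{t^\varepsilon}{256\,C^2\log_2(2t)}\in(0,1).$$

We use induction on $t$, for all nodes at once. For $t=1$, take one similar pair as the only output, and let $Y=1$. Now let $t\ge2$.

*1) Choosing the links:* For each arc $\gamma:i\to j$, let $s_\gamma$ be the largest power of two that is at most $\lambda_i$ and less than $t$. Then $2s_\gamma\ge\min\{\lambda_i,t\}$, so Lemma 2.1(a) gives $\sum_\gamma s_\gamma^2\ge t^3/4$. The $s_\gamma$ take at most $\log_2(2t)$ values. Hence some value $s$ is shared by a set $S$ of $w$ arcs with

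$$ws^2\ge\frac{t^3}{4\log_2(2t)}. \tag{5}$$

Put $h=cs^{1-\varepsilon}$. For each $\gamma:i\to j$ in $S$, apply the induction hypothesis to node $i$ and the integer $s$. We obtain a block $\mathcal B_\gamma$ of type $i$ and a bound $Y_\gamma$. By replacing each block with a union of copies, we may assume that all of these bounds equal their product $Y_0$.

Apply Lemma 4.1 to the same formula with $L=2(t/s)^{1-\varepsilon}$. We obtain items $X$, a budget $\beta$, and $N$ demands of width

$$m\le CL^{1+\varepsilon}\le4Ct/s. \tag{6}$$

*2) Construction:* Put $Z=Nm^2Y_0$ and $Y=2w\beta Z$. The new block consists of the following parts, on disjoint references.

- For each $\gamma\in S$ and each item $a\in X$, a *cell* $\mathcal C_{\gamma,a}$ made of $Nm^2$ copies of $\mathcal B_\gamma$. Its price is at most $Z$ if the formula is satisfiable, and at least $hZ$ otherwise.
- For each demand, $w\beta Y_0$ *chains*. A chain has references $y_0,\dots,y_m$ of type $j$, all similar to one another. Its $\ell$-th *step* is the pair $\{y_{\ell-1},y_\ell\}$.

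References in different parts are dissimilar. For each $\gamma\in S$, we add tuples to $\mathtt W_\gamma$ as follows. The witnesses of the $\ell$-th step of a chain are all outputs of the cells $\mathcal C_{\gamma,a}$ with $a$ in the $\ell$-th option of its demand.

The outputs of the new block are the pairs $\{y_0,y_m\}$ of all chains. Resting every cell and making each chain one cluster costs $0$, so this is a block. Since $H$ and $t$ are fixed, its size and $Y$ are polynomial.

*3) Satisfiable case:* Let $F$ be a set of at most $\beta$ items that meets every demand. Open the cells $\mathcal C_{\gamma,a}$ with $a\in F$ optimally, and rest the others. This costs at most $w\beta Z$.

In each chain, choose a step whose option lies in $F$, and divide the chain there into a prefix and a suffix. This splits at most $m^2$ similar pairs. Only the chosen step is split, and all of its witnesses are split, so no link is violated in the chain. The chains cost at most $N\cdot w\beta Y_0\cdot m^2=w\beta Z$. The price is therefore at most $Y$.

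*4) Unsatisfiable case:* Consider any clustering that opens the block. By transitivity, every chain has a split step. For each $\gamma\in S$, let $F_\gamma$ be the set of items $a$ whose cell $\mathcal C_{\gamma,a}$ is opened. There are two cases.

- Suppose $F_\gamma$ meets at least half of the demands. Then $|F_\gamma|\ge L\beta$, so the violations inside the cells of $\gamma$ number at least $L\beta hZ$.
- Otherwise, take any chain of a demand that $F_\gamma$ does not meet. The option of its split step contains an item outside $F_\gamma$. That step has a merged witness, so $\gamma$ is violated there. These violations number at least $\frac N2\,w\beta Y_0=w\beta Z/(2m^2)$.

The violations counted for different arcs of $S$ are distinct. Summing over the $w$ arcs, the cost is at least

$$w\beta Z\,\min\Big\{Lh,\ \frac w{2m^2}\Big\}=Y\min\Big\{\frac{Lh}2,\ \frac w{4m^2}\Big\}.$$

The first term in the last minimum equals $ct^{1-\varepsilon}$. By (5) and (6), the second satisfies

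$$\frac w{4m^2}\ge\frac{ws^2}{64C^2t^2}\ge\frac t{256\,C^2\log_2(2t)}\ge ct^{1-\varepsilon}.$$

This completes the induction. ∎

### C. Matching Bounds

*Theorem 4.2:* For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for every directed multigraph $H$ with leverage $\lambda$. The program $\Gamma_H$ has a polynomial-time $O(\lambda\log(2\lambda))$-approximation, and it is NP-hard to approximate within any factor less than $c\lambda^{1-\varepsilon}$.

*Proof:* Apply Lemma 4.2 with $t=\lambda$ at a node $j$ of maximum leverage, and insert the outputs of the block into $\mathtt{NEQ}_j$. The valid clusterings are exactly those that open the block, so Opt equals the price. An algorithm with ratio below $c\lambda^{1-\varepsilon}$ would therefore decide 3SAT.

For the upper bound, let $\Delta$ be the largest in-degree, so that $k=\Delta+2$. If $\Delta\ge1$, the function equal to $\lfloor\Delta^{1/3}\rfloor$ at a node of in-degree $\Delta$, and to $1$ elsewhere, is sustainable. Hence $\log(k+1)=O(\log(2\lambda))$, and Theorem 3.1 applies. ∎

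*Corollary 4.1:* Let $d\ge1$, $k\ge3$ and $\alpha_d=1-(2/3)^{d-1}$. Consider positive programs with at most $k$ rules per head relation and an acyclic dependency graph of depth at most $d$.

(a) Every such program has a polynomial-time $O(k^{\alpha_d}\log k)$-approximation.

(b) For every $\varepsilon\in(0,1)$, one such program with $d$ entity types is NP-hard to approximate within $\Omega_\varepsilon(k^{\alpha_d-\varepsilon})$.

*Proof:* Part (a) follows from Theorem 3.1 and Lemma 2.2. For (b), apply Theorem 4.2 and Lemma 2.2 to the path on $d$ nodes with every arc repeated $k-2$ times. ∎

## V. Discussion

### A. Extension: Weights

Suppose each soft rule has a fixed positive integer weight that multiplies its violations. We draw a link of weight $w$ as $w$ parallel arcs, and count rules with their weights when computing $k$.

*Proposition 5.1:* Theorem 3.1 holds for weighted positive programs. Theorem 4.2 holds for the version of $\Gamma_H$ in which each group of parallel arcs is represented by one weighted link with one table.

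*Proof:* A rule of weight $w$ is equivalent to $w$ copies with identical tables, which gives the upper bounds.

In the proof of Lemma 4.2, parallel arcs have the same $s_\gamma$, so we can put whole groups in $S$. Give a link of weight $w_\gamma$ one cell per item, made of $w_\gamma Nm^2$ copies of $\mathcal B_\gamma$. Its cell prices and its violation costs are both multiplied by $w_\gamma$. The weights in $S$ sum to $w$, so the estimates in both cases are unchanged. ∎

For example, take Example 2.1, give its link weight $w$, and add cannot-link rules. Unless P = NP, the best ratio for this small program is $w^{1/3\pm o(1)}$. So under P ≠ NP alone, no ratio independent of the weights is possible, and we know the rate at which it must grow.

### B. Limits of the Results

The lower bound concerns the canonical program of each graph. Another program with the same graph may be easier, for instance if its bodies restrict which pairs can witness each other. The two bounds also differ by a factor of $\lambda^{o(1)}$, so they determine the exponent and say little about small programs.

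Theorem 3.1 does not cover negated clustering atoms in bodies, or hard rules with clustering atoms in bodies. Finally, our algorithm solves a linear program with triangle inequalities. We make no claim that it reaches the data sizes handled in [1].

## VI. Related Work

The closest work is [1], which supplies the language, the cost function and the question of weights. Later logic-based frameworks such as LACE [19] use a different semantics and study the complexity of reasoning about solutions. We know of no earlier approximation bound in terms of the dependency graph of a deduplication program.

Correlation clustering is due to Bansal, Blum and Chawla [2]. Van Zuylen and Williamson [3] gave a 3-approximation with hard pair constraints, and Cao and Xu [4] recently obtained $2+\varepsilon$. Matching hardness under the Unique Games Conjecture appears in [4], [5], [6]. General weights make the problem equivalent to Multicut up to constant factors [13]. Jafarov *et al.* [7] obtain a ratio logarithmic in the range of the weights. Theorem 3.1 has the same order when there are no links.

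Our partitioning procedure chooses the center of a densest small ball, as in [8], [11], and uses region growing [10]. Its nearest precedent is the scheme of Jafarov *et al.* [8]. That scheme bounds the number of short split pairs *at each vertex*, at one chosen scale $\delta$, with nearly linear dependence on $\delta/r$. We need a bound only on the total, but it must be quadratic in $\delta/r$ and hold at all scales together. This square is the source of the exponent $2/3$.

Links are soft Horn implications. Zwick [14] rounds almost-satisfiable Horn formulas using thresholds at several scales, and Guruswami and Zhou [15] prove a nearly matching lower bound under the Unique Games Conjecture. Our covering problem is a form of Minimum Monotone Satisfying Assignment. Reducing constraint satisfaction to that problem through lists of values, and amplifying a gap by substitution, are established ideas [16], [17]. Paths that encode a choice also appear in the hardness of Label Cut [18]. In our setting every gadget has a clustering cost of its own, and every implication can be violated at a bounded price. Lemma 4.2 balances these two costs. It matches the algorithm because the alphabet–soundness tradeoff of [9] is nearly optimal.

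## VII. Conclusion

For positive Dedupalog programs, the leverage of the dependency graph determines the best worst-case approximation ratio up to lower-order factors, unless P = NP. Without recursion, the ratio at depth $d$ grows as $k^{1-(2/3)^{d-1}\pm o(1)}$. It remains open whether the gap between $\lambda^{1-\varepsilon}$ and $\lambda\log\lambda$ can be closed, and whether a near-linear-time algorithm can attain the same exponent.
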